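# Minimax Rates for Learning CNN Filters with Heavy-Tailed Responses and Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** When patches do not overlap and the input density is known, Stein's identity recovers the span of the first-layer filters of a convolutional neural network (CNN). Yang, Shi, Cao and Feng (2026) obtain the rate $\sqrt{Rd\log(p+d)/n}$ for $R$ filters of size $d$ on $p$ patches, assuming four moments of both the response and the score. We determine how far this assumption can be weakened. Keep their signal condition and independent additive noise, and bound the $a$-th moment of the response and the $q$-th moment of the root-mean-square score entry. If $\eta=1-1/a-1/q>0$, the minimax error, capped at one, has order $\min\{1,\sqrt{(Rd)^{\gamma}/n}\}$, where $\gamma=\max\{1,1/(2\eta)\}$. If $\eta\le0$, no estimator is uniformly consistent. Four moments of each therefore lie exactly on the boundary for the rate $\sqrt{Rd/n}$. The root-$n$ rate survives beyond that boundary, even with infinite Fisher information. In that case it is attained by iterating a singular value decomposition with a bounded substitute for the score, built by isotonic regression.

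## 1 Introduction

The first layer of a CNN applies a few small filters to every patch of an image. Yang, Shi, Cao and Feng (2026), henceforth YSCF, showed that the span of these filters can be estimated without fitting the later layers. Their estimator takes the singular value decomposition (SVD) of an average of $YS(X)$, where $Y$ is the response and $S$ is the score of the input. Scores can have heavy tails even when inputs do not, so they also analyze a truncated average under fourth-moment conditions on $Y$ and $S(X)$.

These conditions give $YS(X)$ a finite variance. Without a variance, a mean generally cannot be estimated at the root-$n$ rate (Devroye et al., 2016), and one might expect the same of the filters. We show that the loss appears in the dimension instead. Suppose that $Y$ has $a$ bounded moments and the root-mean-square entry of $S(X)$ has $q$, and put $\eta=1-1/a-1/q$. With a known density, independent noise and the signal strength of YSCF, the minimax error, capped at one, is as follows.

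| Moments | Order of the minimax error |
|---|---|
| $1/a+1/q\le 1/2$ | $\min\{1,\sqrt{Rd/n}\}$ |
| $1/2<1/a+1/q<1$ | $\min\{1,\sqrt{(Rd)^{1/(2\eta)}/n}\}$ |
| $1/a+1/q\ge1$ | $1$ |

The paper makes three contributions.

- We prove the lower bounds with smooth densities, smooth links and Gaussian noise. Replacing four moments by three, for example, raises the required sample size from $Rd$ to $(Rd)^{3/2}$.
- We give matching estimators. The main case is $q<2$, where the Fisher information may be infinite. We truncate the score so that the resulting bias is proportional to the current estimation error, and iteration then removes it.
- We construct two examples showing that simpler remedies fail when $q<2$. Estimators that see only the pairs $(Y_i,S(X_i))$ are polynomially slower. For some densities, no fixed nonzero weight of finite variance can replace the score.

### 1.1 Related works

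Estimating an index from $\mathbb E[YS(X)]$ goes back to Stoker (1986), and weighted versions to Powell, Stock and Stoker (1989). The closest precursor of YSCF is Yang, Balasubramanian and Liu (2017), who treat known designs with i.i.d. entries under fourth moments. They remark that weakening this condition without a substantial loss in the rate appears difficult. Goldstein, Minsker and Wei (2018) allow heavy-tailed elliptical designs. Yuan et al. (2023) obtain root-$n$ rates for designs with Gaussian or heavier tails. We know of no earlier minimax rate below the finite-variance boundary for this problem, and no root-$n$ bound uniform over densities constrained only by a score moment of order $q<2$.

Several ingredients are borrowed. Transforming the response preserves the index space, as in Li (1991) and Babichev and Bach (2018), and our upper bound for $q\ge2$ follows quickly from this. Hristache, Juditsky and Spokoiny (2001) refine an average derivative estimator by adapting it to the current index estimate. Our modification of the density is a weighted, one-directional relative of Lipschitz truncation (Acerbi and Fusco, 1984). Using a random function to imitate noise is a familiar lower-bound device; see Robins and Ritov (1997).

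Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

*Notations.* For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. For matrices, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\sigma_R$ is the $R$-th singular value. The Euclidean norm is $|\cdot|$, the coordinate vectors are $e_k$, and $\partial_v$ is the derivative in direction $v$. Constants $c,C$ may depend on $a,q$ and the moment bound $M$, and on nothing else.

## 2 The model and the estimators

### 2.1 CNN and index model

The rows of $X\in\mathbb R^{p\times d}$ are the vectorized patches of an image. As in Section 3.2 of YSCF, we observe $n$ independent copies of $(X,Y)$, where
$$
Y=f(X\Theta)+\epsilon,\qquad \Theta\in\mathbb R^{d\times R},\qquad \Theta^\top\Theta=I_R .
$$
The link $f$ is unknown and measurable, and $\epsilon$ is independent of $X$. Throughout, $R\le p$ and $2R\le d$.

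The density $P$ of $X$ is known and lies in $W^{1,1}$, meaning that it has an integrable weak gradient. The score is $S=-\nabla P/P$, set to zero where $P=0$. For a direction $v\in\mathbb R^{p\times d}$ we write $S_v=\langle S,v\rangle$. The loss is
$$
\operatorname{dist}(\Theta,\hat\Theta)=\inf_{H^\top H=I_R}\|\Theta-\hat\Theta H\|_F .
$$

### 2.2 Clipping the response

Fix $a,q\in(1,\infty)$, a moment bound $M\ge1$ and a tuning parameter $m\in(0,1]$. Let $\bar Y$ be $Y$ clipped to $[-J,J]$, where $J=Mm^{-1/a}$. When $q\ge2$, our estimator consists of the top $R$ right singular vectors of
$$
\frac1n\sum_{i=1}^n\bar Y_iS(X_i). \tag{1}
$$
The rows of the mean of (1) lie in the span of the filters, because $\mathbb E[\bar Y\mid X]$ is still a function of $X\Theta$. Clipping the score would destroy this property, so $q<2$ needs another construction.

### 2.3 A bounded substitute for the score

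For an integrable function $h$ on a compact interval, let $\operatorname{Iso}h$ be its isotonic regression, the derivative of the greatest convex minorant of its primitive.

Fix a unit direction $v$ and put $t=m^{-1/q}\|S_v\|_q$. The tent functions $\chi_i(s)=(1-|ts/2-i|)_+$, $i\in\mathbb Z$, sum to one. Each has slope at most $t/2$ and is supported on an interval $I_i=[\alpha_i,\beta_i]$ of length $4/t$. For a function $\pi$ on $I_i$, define
$$
g=\chi_i\pi,\qquad F(s)=t\int_{\alpha_i}^s\pi,\qquad \bar F=\min\{F,\,F(\beta_i)-F\},
$$
$$
g_1=\operatorname{Iso}(g+F)-F,\qquad g_2=F-\operatorname{Iso}(F-g_1),\qquad
\mathcal T_i\pi=\max\{-\bar F,\min\{g_2,\bar F\}\}. \tag{2}
$$
The two regressions force the slope into $[-t\pi,t\pi]$. The last step makes the result vanish at both ends of $I_i$, and we extend it by zero.

For $z\perp v$, let $\pi_{i,z}$ be the restriction of $s\mapsto P(z+sv)$ to $I_i$. Set
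$$
\phi_v(z+sv)=\sum_i(\mathcal T_i\pi_{i,z})(s),\qquad W_v=-\partial_v\phi_v/P .
$$

**Lemma 2.1.** *Suppose that $\mathbb E\|S\|_F^q<\infty$. Then $\phi_v\in W^{1,1}$, and the following hold with $C$ depending only on $q$.*

*(i) $|\partial_v\phi_v|\le2tP$ almost everywhere, and $\|W_v\|_q\le C\|S_v\|_q$.*

*(ii) For $u=v$ and for every $u\perp v$,*
$$
\int|\partial_u(\phi_v-P)|\le Cm^{1-1/q}\|S_u\|_q .
$$

Part (ii) is the essential point. The construction treats each line separately, yet it controls derivatives across lines, with a constant free of the dimension.

### 2.4 The iterated estimator

Extend $W_v$ to all directions by $W_{rv}=rW_v$ for $r\ge0$. For an orthogonal projector $Q$ on $\mathbb R^d$, let $W^Q$ be the $p\times d$ matrix whose $(j,k)$ entry is $W_v$ with $v=e_je_k^\top(I-Q)$. Thus $W^Q$ stands in for $S(I-Q)$, and $W^0$ stands in for $S$.

When $q<2$, take disjoint batches $\mathcal B_1,\dots,\mathcal B_L$ of observations, with $|\mathcal B_\ell|=2^{\ell-1}$ and $L=\lfloor\log_2(n+1)\rfloor$. Start from any rank-$R$ projector $Q_0$. At step $\ell$, compute
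$$
\hat A_\ell=\frac1{|\mathcal B_\ell|}\sum_{i\in\mathcal B_\ell}\bar Y_i\left\{W^0(X_i)Q_{\ell-1}+W^{Q_{\ell-1}}(X_i)\right\}, \tag{3}
$$
and let $Q_\ell$ project onto its top $R$ right singular vectors. The estimator $\hat\Theta$ is an orthonormal basis of the range of $Q_L$.

## 3 Theoretical guarantees for filter estimation

### 3.1 The lower bound

**Assumption 1.** $YS(X)$ is integrable, and $A=\mathbb E[YS(X)]$ satisfies $\sigma_R(A)\ge\lambda$, where $0<\lambda\le\sqrt{p/R}$.

Assumption 5 of YSCF is the case $\lambda\asymp\sqrt{p/R}$. We also allow weaker signals.

**Assumption 2.** $\|Y\|_a\le M$, and the score satisfies one of the following conditions.

- **(A)** $(\mathbb E\|S\|_F^q)^{1/q}\le M\sqrt{pd}$.
- **(B)** $\|S_{jk}\|_q\le M$ for all $j,k$.
- **(C)** $\|e_j^\top Sw\|_q\le M$ for all $j$ and all unit $w\in\mathbb R^d$.

Assumption 4 of YSCF is (B) with $a=q=4$. Condition (C) implies (B), and (B) implies (A) when $q\ge2$. Put
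$$
\kappa=\frac{pd}{\lambda^2},\qquad \eta=1-\frac1a-\frac1q,\qquad \gamma=\max\Big\{1,\frac1{2\eta}\Big\}\quad(\eta>0).
$$
Then $\kappa\ge Rd$, with equality at $\lambda=\sqrt{p/R}$.

**Theorem 3.1.** *There is $M_0=M_0(a,q)$ such that the following holds for $M\ge M_0$ and all $n,p,d,R,\lambda$ as above. There is a smooth density $P$ satisfying both (A) and (B) with this property. For every estimator, which may depend on $P$, there are filters $\Theta$ and a smooth link such that Assumptions 1 and 2 hold with $\epsilon\sim N(0,1)$, and*
$$
\mathbb E\min\{1,\operatorname{dist}(\Theta,\hat\Theta)\}\ \ge\ \frac1{16}\begin{cases}\min\{1,\sqrt{\kappa^\gamma/n}\},&\eta>0,\\[2pt] 1,&\eta\le0.\end{cases}
$$

Take $\lambda=\sqrt{p/R}$ and $a=q=r\in(2,4)$. Then $\gamma=r/(2r-4)>1$. Hence the rate in Theorem 4.4 of YSCF fails for every estimator, by a power of $Rd$, once the exponent four is lowered.

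### 3.2 A matching upper bound

Let $d_*=d$ under (A) or (B), and $d_*=R$ under (C). For a sufficiently small $c_0=c_0(q,M)\in(0,1]$, choose
$$
m=\big(c_0\lambda/\sqrt{pd_*}\big)^{1/\eta}. \tag{4}
$$
The truncation levels therefore do not depend on $n$.

**Theorem 3.2.** *Suppose that $\eta>0$ and that Assumptions 1 and 2 hold. Use estimator (1) if $q\ge2$ and estimator (3) if $q<2$. Then $\mathbb E\operatorname{dist}^2(\Theta,\hat\Theta)\le Cn_*/n$ for all $n$, where*
$$
n_*=\begin{cases}\kappa^\gamma&\text{under (A)},\\ R\kappa^\gamma&\text{under (B) with }q<2,\\ \kappa\,(pR/\lambda^2)^{\gamma-1}&\text{under (C)}.\end{cases}
$$

For $M\ge M_0$, Theorems 3.1 and 3.2 match in all of $n,p,d,R,\lambda$ under (A), and under (B) when $q\ge2$. Under (B) with $q<2$, the errors match up to a factor $\sqrt R$. In the setting of YSCF, the minimax rate is $\sqrt{Rd/n}$, without a logarithm.

Under (C), the squared error is linear in $d$ for every $\eta>0$. In particular, the single-index model ($p=R=1$) with $\lambda$ of constant order keeps the rate $\sqrt{d/n}$. By Rosenthal's inequality, this covers independent entries satisfying (B) with $q\ge2$. For unstructured indices, the fourth moments of Yang, Balasubramanian and Liu can thus be reduced to two for the score and any $a>2$ for the response.

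As another illustration, take i.i.d. Gamma pixels with shape $\alpha>1$. The score has a finite $q$-th moment exactly when $q<\alpha$, so the theory of YSCF needs $\alpha>4$. If $Y$ has all moments and $A$ has rank $R$, Theorem 3.2 gives the root-$n$ rate in fixed dimensions for every $\alpha>1$.

### 3.3 Two obstructions when $q<2$

Estimator (3) uses the density away from the observed points, and it adapts its weights to the current estimate. The next two results explain these choices.

**Theorem 3.3.** *Let $p=R=1$, $d=2$ and $\lambda\le1$, and let $M$ be large enough in terms of $a,q$. Let $\hat\Theta$ be any function of $(Y_i,S(X_i))_{i\le n}$ that does not otherwise depend on $P$. Then some model satisfying Assumptions 1 and 2, with all of (A)–(C), has*
$$
\mathbb E\operatorname{dist}(\Theta,\hat\Theta)\ge cn^{-(1-1/q)} .
$$

For $q<2$ this is polynomially slower than root-$n$. The bound covers the original and truncated estimators of YSCF, with any threshold computed from these pairs. It also covers slicing and robust averaging of the scores.

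**Theorem 3.4.** *There is a compactly supported density $P\in W^{1,1}(\mathbb R^3)$, whose score has finite moments of all orders $q<2$, with the following property. Suppose that $W:\mathbb R^3\to\mathbb R^3$ satisfies $\mathbb E|W(X)|^2<\infty$, and that $\mathbb E[f(b^\top X)W(X)]$ is a multiple of $b$ for every unit $b$ and every bounded smooth $f$. Then $W(X)=0$ almost surely.*

For this density, no reweighting or trimming of the score gives a nontrivial exact Stein identity with finite variance. Theorem 3.2 nevertheless applies to it.

## 4 Discussions

Two moment thresholds govern the problem. The condition $1/a+1/q\le1/2$ keeps the sample size linear in $Rd$. The weaker condition $1/a+1/q<1$ keeps the root-$n$ rate. Between them, the hard designs have dependent pixels, and the bound under (C) shows that directional moment bounds remove the extra power of $d$.

Our estimators need $P$ and the constants $a,q,M,\lambda$. They also use the independence of the noise. If only $\mathbb E[Y\mid X]$ has the index form, clipping $Y$ can introduce bias, and we do not treat that model. We have not analyzed a discretization of (2), and we leave open the factor $\sqrt R$ under (B) with $q<2$.

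# Supplementary Material

## S1 Proof of Lemma 2.1

We first record two properties of isotonic regression. The argument for (a) is that of Crandall and Tartar (1980).

**Lemma S1.** *Let $I$ be a compact interval.*

*(a) $\operatorname{Iso}$ is 1-Lipschitz on $L^q(I)$.*

*(b) If $h$ is absolutely continuous, so is $\operatorname{Iso}h$. There is an open set $O$ such that $\operatorname{Iso}h=h$ at interior points outside $O$, $(\operatorname{Iso}h)'=h'1_{O^c}$ almost everywhere, and $\int_Oh'\le0$.*

*Proof.* (a) The max-min formula $\operatorname{Iso}h(s)=\sup_{\alpha<s}\inf_{\beta>s}(\beta-\alpha)^{-1}\int_\alpha^\beta h$, valid almost everywhere, shows that $\operatorname{Iso}$ preserves order. It also preserves integrals and commutes with adding constants. Hence, for $r>0$,
$$
\int(\operatorname{Iso}h-\operatorname{Iso}\tilde h-r)_+\le\int\big[\operatorname{Iso}\max\{h,\tilde h+r\}-\operatorname{Iso}(\tilde h+r)\big]=\int(h-\tilde h-r)_+ .
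$$
Integrate against $q(q-1)r^{q-2}dr$, and add the same inequality with $h$ and $\tilde h$ exchanged.

(b) Let $O$ be the set where the primitive of $h$ lies strictly above its greatest convex minorant. The primitive is $C^1$, so at an interior contact point the minorant is differentiable with derivative $h$. On a component $(\alpha,\beta)$ of $O$, the function $\operatorname{Iso}h$ equals a constant $r$, and $h(\alpha)\ge r\ge h(\beta)$. Equality holds at any endpoint interior to $I$. Thus $\int_\alpha^\beta h'\le0$, with equality unless the component reaches an end of $I$. It follows that the increments of $\operatorname{Iso}h$ are the integrals of $h'1_{O^c}$. ∎

**Proof of Lemma 2.1.** For almost every $z$, each $\pi=\pi_{i,z}$ is absolutely continuous with $\pi'=-S_v\pi$. Write $I=I_i$ and
$$
\bar\pi=\max_I\pi,\qquad K^u=\int_I|S_u(z+sv)|^q\pi(s)\,ds,\qquad N=\{s\in I:\mathcal T_i\pi\ne\chi_i\pi\}.
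$$
These quantities depend on $(i,z)$. Almost every point lies in two intervals $I_i$, so $\sum_i\int K^u\,dz=2\|S_u\|_q^q$.

*Step 1: the slope.* Let $O_1,O_2$ be the sets of Lemma S1(b) for the two regressions in (2). Then $g_1'=-t\pi$ on $O_1$ and $g_1'=g'$ elsewhere, and monotonicity gives $g_1'\ge-t\pi$. Likewise $g_2'=t\pi$ on $O_2$ and $g_2'=g_1'$ elsewhere, and $g_2'\le t\pi$. Hence $|g_2'|\le t\pi$.

Since also $|\bar F'|\le t\pi$, we get $|(\mathcal T_i\pi)'|\le t\pi$. The function $\mathcal T_i\pi$ vanishes at both ends of $I$, so summing over $i$ gives $|\partial_v\phi_v|\le2tP$. Moreover $\int_I|\mathcal T_i\pi|\le\int_I\bar F\le4\int_I\pi$, so $\phi_v$ is integrable.

*Step 2: the modified set.* We claim that
$$
\bar\pi|N|\le Ct^{-q}K^v, \tag{S1}
$$
where $|N|$ is Lebesgue measure. If $\min_I\pi<\bar\pi/2$, then
$$
\bar\pi/2\le\int_I|S_v|\pi\le(K^v)^{1/q}(\bar\pi|I|)^{1-1/q}.
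$$
This gives $\bar\pi|I|\le(8/t)^qK^v$, which implies (S1).

Suppose instead that $\min_I\pi\ge\bar\pi/2$. Then
$$
0\le g(s)\le\tfrac t2\,\bar\pi\min\{s-\alpha_i,\beta_i-s\}\le\bar F(s),
$$
so $N\subset O_1\cup O_2$. Lemma S1(b) gives $\int_{O_1}(g'+t\pi)\le0$ and $\int_{O_2}(t\pi-g_1')\le0$. Since $g_1'\le|g'|$, each $O\in\{O_1,O_2\}$ satisfies
$$
t\int_O\pi\le\int_O|g'|\le\frac t2\int_O\pi+(K^v)^{1/q}\Big(\int_O\pi\Big)^{1-1/q}.
$$
Therefore $\bar\pi|O|\le2\int_O\pi\le2(2/t)^qK^v$, proving (S1). By the choice of $t$,
$$
\sum_i\int\bar\pi|N|\,dz\le Cm. \tag{S2}
$$

*Step 3: the direction $v$.* Let $\Delta_i(z+sv)=(\mathcal T_i\pi_{i,z}-\chi_i\pi_{i,z})(s)$, so that $\phi_v-P=\sum_i\Delta_i$. By (S2), the set $B=\bigcup_i\{\Delta_i\ne0\}$ has probability at most $Cm$. A weak derivative vanishes almost everywhere on the zero set of the function, so $W_v=S_v$ outside $B$. Hence
$$
\|W_v-S_v\|_q\le2t(Cm)^{1/q}+\|S_v\|_q\le C\|S_v\|_q .
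$$
This completes (i). Hölder's inequality on $B$ gives (ii) for $u=v$.

*Step 4: directions $u\perp v$.* Because $t|I|=4$, the maps $\pi\mapsto F$ and $\pi\mapsto\bar F$ are 4-Lipschitz on $L^q(I)$. By Lemma S1(a), the maps from $\pi$ to $g_1$, $g_2$ and $\mathcal T_i\pi-\chi_i\pi$ are Lipschitz with constants $9$, $17$ and $22$.

Since $\partial_uP=-S_uP$,
$$
\|\partial_uP(z+\cdot\,v)\|_{L^q(I)}\le\bar\pi^{1-1/q}(K^u)^{1/q}.
$$
The right side is integrable in $z$, by Hölder's inequality and $\int\bar\pi\,dz\le\int|\partial_vP|$. So along almost every line in direction $u$, the curve $r\mapsto\pi_{i,z+ru}$ has an absolutely continuous version in $L^q(I)$, with speed bounded by the right side.

Its image under a 22-Lipschitz map is absolutely continuous with at most 22 times that speed. As $L^q(I)$ is reflexive, the image curve is the integral of its derivative. Thus $\Delta_i$ has a weak derivative in direction $u$, and for almost every $z$,
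$$
\|\partial_u\Delta_i(z+\cdot\,v)\|_{L^q(I)}\le22\,\bar\pi^{1-1/q}(K^u)^{1/q}.
$$
This derivative vanishes almost everywhere outside $N$. Apply Hölder's inequality on $N$, then over $(i,z)$, and use (S2):
$$
\int|\partial_u(\phi_v-P)|\le22\sum_i\int(\bar\pi|N|)^{1-1/q}(K^u)^{1/q}dz\le Cm^{1-1/q}\|S_u\|_q .
$$
This proves (ii), and with Step 1 it shows that $\phi_v\in W^{1,1}$. ∎

## S2 Proof of Theorem 3.1

Let $U_1$ and $U_2$ be the orthogonal discrete cosine matrices of orders $p$ and $d$. Their entries are bounded by $\sqrt{2/p}$ and $\sqrt{2/d}$. We set
$$
X=U_1ZU_2^\top,\qquad \Theta=U_2\Theta',\qquad \Theta'=(b,e_2,\dots,e_R),
$$
where $b$ is a unit vector orthogonal to $e_2,\dots,e_R$. Every function of $Z\Theta'$ is a function of $X\Theta$. The scores satisfy $S=U_1S^ZU_2^\top$, so $A$ has the same singular values as $\mathbb E[YS^Z]$.

### S2.1 The case $\eta\le1/2$

Take $m=\kappa^{-1/(2\eta)}$ if $\eta>0$, and $m=1/(2n)$ otherwise. In both cases $m\le1/2$ and $m^\eta\sqrt{pd}\ge\lambda$. Put $w=m^{1/q}/\sqrt{pd}\le1$.

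*The design.* Let $\psi(x)\propto\exp\{-1/(1-|x|^2)\}$ be a density on the unit disc, and let $\psi_1$ be its one-dimensional marginal. The score of $\psi$ has all moments. Give $\xi=(Z_{11},Z_{1,R+1})$ the density
$$
m\,w^{-2}\psi(\xi/w)+(1-m)\,\psi\big(\xi-(10,0)\big).
$$
We call the support of the first term the small disc. The other entries of $Z$ are independent centered Gaussians, independent of $\xi$. The entries $Z_{rr}$, $2\le r\le R$, have variance $1/p$, and the rest have variance one.

The score of $\xi$ has $L^q$ norm at most $C(m^{1/q}/w+1)\le C\sqrt{pd}$. Its coordinates enter each $S_{jk}$ with coefficients at most $2/\sqrt{pd}$. The Gaussian part of $S_{jk}$ has variance at most $1+4R/d\le3$, and the Gaussian part of $S$ has mean squared Frobenius norm at most $2pd$. Hence (A) and (B) hold with a constant depending only on $q$.

*The links.* Let $\tau=\frac12\min\{1,(nm)^{-1/2}\}$ and $\omega_\pm=(\cos\tau,\pm\sin\tau)$. The choices $b_\pm=\cos\tau\,e_1\pm\sin\tau\,e_{R+1}$ give filters with $\operatorname{dist}(\Theta_+,\Theta_-)=2\sin\tau>\tau$. For a smooth $H$ supported in $[-1,1]$ with $|H|\le4$, let
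$$
Y=m^{-1/a}H\big(\langle\xi,\omega_\pm\rangle/w\big)+\lambda\sum_{r=2}^RZ_{rr}+\epsilon. \tag{S3}
$$
The regression function depends only on the diagonal entries of $Z\Theta'$. The first term vanishes unless $\xi$ is in the small disc, so its $L^a$ norm is at most $4$. The remaining terms form a Gaussian of variance at most $2$. Thus $\|Y\|_a\le M_0$ for a suitable $M_0$.

Integration by parts shows that the nonzero rows of $\mathbb E[YS^Z]$ are
$$
m^\eta\sqrt{pd}\,\Big(-\int H\psi_1'\Big)b_\pm^\top,\quad\lambda e_2^\top,\ \dots,\ \lambda e_R^\top .
$$
Assumption 1 therefore holds whenever
$$
-\int H\psi_1'\ge1. \tag{S4}
$$

*A prior on $H$.* Divide $[-1,1]$ into $K$ equal cells with centers $y_k$. Let $\beta_k$ be smooth with values in $[0,1]$, supported in cell $k$, and equal to one on a fraction $1-1/K$ of it. Set $H=4\sum_ks_k\beta_k$, where the $s_k$ are independent signs with means $y_k/2$.

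As $K\to\infty$, the left side of (S4) has mean tending to $-\int2y\psi_1'(y)\,dy=2$ and variance $O(1/K)$. So (S4) holds with prior probability tending to one.

Define laws $\mathbb Q_\pm$ for one observation as follows. On the small disc, put $y=\langle\xi,\omega_\pm\rangle/w$ and replace $H(y)$ in (S3) by $4\zeta$, where $\zeta$ is a fresh sign with conditional mean $y/2$. Elsewhere leave (S3) unchanged.

For fixed $n$, with probability tending to one, the values of $y$ from the small disc fall in distinct cells, at points where $\beta_k=1$. On this event their signs are conditionally independent, with means within $1/K$ of $y/2$. Hence the law of the sample, averaged over the prior, converges in total variation to $\mathbb Q_\pm^{\otimes n}$.

*Testing.* Given $\xi$ in the small disc, the two means of $\zeta$ lie in $[-1/2,1/2]$ and differ by at most $\sin\tau$. The $\chi^2$ divergence between the two sign laws is then at most $\frac43\tau^2$. By data processing,
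$$
\mathrm{KL}(\mathbb Q_+^{\otimes n},\mathbb Q_-^{\otimes n})\le\tfrac43nm\tau^2\le\tfrac13 .
$$
Pinsker's inequality bounds the total variation by $6^{-1/2}$. Averaging over the prior and the two hypotheses, any estimator has error at least $\tau/2$ with probability at least $(1-6^{-1/2})/2-o(1)$.

Discarding the links that violate (S4) costs a further $o(1)$. For large $K$, some admissible model therefore has error at least $\tau/2$ with probability at least $1/4$. The risk is at least $\tau/8$, which is the stated bound.

### S2.2 The case $\eta>1/2$

This is a standard parametric bound. Let $Z$ have independent centered Gaussian entries. Use variance $1/p$ in the first row and at $Z_{rr}$ for $r\le R$, and variance one elsewhere. Every $S_{jk}$ is Gaussian with variance at most $5$, so (A) and (B) hold. Let
$$
Y=\lambda\sum_{r=1}^R(Z\Theta')_{rr}+\epsilon,\qquad b=\sqrt{1-\tau^2}\,e_1+\frac{\tau}{\sqrt{d-R}}\sum_{k>R}s_ke_k,
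$$
with $s_k=\pm1$ and $\tau=\frac14\min\{1,\sqrt{\kappa/n}\}$. Then $Y$ is Gaussian with variance at most $2$, and $\sigma_R(A)=\lambda$.

Changing one sign gives a divergence $2n\lambda^2\tau^2/\{p(d-R)\}\le1/4$, and hence total variation below $1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $s$ errs on an expected fraction at least $1/4$ of the coordinates for some $s$.

Sign vectors differing on a fraction $\rho$ of coordinates give filters at distance $2\tau\sqrt\rho$. If rounding $\hat\Theta$ to the nearest candidate gives error fraction $\rho$, then $\min\{1,\operatorname{dist}(\Theta,\hat\Theta)\}\ge\tau\sqrt\rho\ge\tau\rho$. The risk is therefore at least $\tau/4$. ∎

## S3 Proof of Theorem 3.2

Let $\Pi=\Theta\Theta^\top$. For a rank-$R$ projector $Q$, write
$$
\delta(Q)=\|\Pi(I-Q)\|_F=\|Q(I-\Pi)\|_F .
$$
An orthonormal basis of its range has loss at most $\sqrt2\,\delta(Q)$.

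Suppose that $A'=A'\Pi$ and that $\hat Q$ projects onto the top $R$ right singular vectors of a matrix $\hat A$. The Eckart–Young theorem gives $\|\hat A(I-\hat Q)\|_F\le\|\hat A-A'\|_F$, so
$$
\sigma_R(A')\,\delta(\hat Q)\le\|A'(I-\hat Q)\|_F\le2\|\hat A-A'\|_F. \tag{S5}
$$

*Step 1: clipping.* By independence of the noise, $G(x)=\mathbb E[\bar Y\mid X=x]$ is a function of $x\Theta$, and $|G|\le J$. It is constant along any direction $u$ with $u\Theta=0$. Integrating along lines,
$$
\int G\,\partial_u\varphi=0\qquad\text{for all }\varphi\in W^{1,1}\text{ and all }u\text{ with }u\Theta=0. \tag{S6}
$$
Taking $\varphi=P$ shows that $\bar A=\mathbb E[\bar YS]$ satisfies $\bar A=\bar A\Pi$. Letting the clipping level tend to infinity gives $A=A\Pi$.

Markov's inequality gives $\mathbb P(|Y|>J)\le m$. By Hölder's inequality, $\mathbb E|(Y-\bar Y)T|\le Mm^\eta\|T\|_q$ for any random variable $T$. Apply this to $\|S\|_F$ under (A), to the entries of $S$ under (B), and to the entries of $S\Theta$ under (C). In each case, for small $c_0$,
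$$
\|A-\bar A\|_F\le M^2m^\eta\sqrt{pd_*}=c_0M^2\lambda\le\lambda/32. \tag{S7}
$$

*Step 2: the case $q\ge2$.* Here (A) holds in all cases. Define $r\in(2,\infty]$ by $1/r=1/2-1/q$, so that
$$
\mathbb E\big[\bar Y^2\|S\|_F^2\big]\le M^2pd\,\|\bar Y\|_r^2 .
$$
If $\eta\ge1/2$, then $r\le a$ and $\|\bar Y\|_r\le M$. Otherwise $\|\bar Y\|_r\le M^{a/r}J^{1-a/r}=Mm^{\eta-1/2}$. Apply (S5) with $A'=\bar A$, and use (S7) and (4):
$$
\mathbb E\,\delta(\hat Q)^2\le\frac{C\kappa\max\{1,m^{2\eta-1}\}}n\le\frac{C\kappa\,(pd_*/\lambda^2)^{\gamma-1}}n .
$$
This is the claim. From now on $q<2$, so $\eta<1/2$.

*Step 3: sizes of the score.* Define
$$
\Lambda_j=\sup_{|w|=1}\|e_j^\top Sw\|_q,\qquad\Lambda^2=\sum_j\Lambda_j^2,\qquad V_Q^2=\sum_{j,k}\|(S(I-Q))_{jk}\|_q^2,
$$
for $Q$ of rank $0$ or $R$. The Minkowski and Cauchy–Schwarz inequalities give $\Lambda\le V_0$ and $V_Q\le V_0+\Lambda\sqrt R$. We obtain the following bounds.

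- Under (A), the reverse Minkowski inequality with exponent $q/2<1$ gives $V_Q\le(\mathbb E\|S(I-Q)\|_F^q)^{1/q}\le M\sqrt{pd}$.
- Under (B), $V_0\le M\sqrt{pd}$ and $V_Q\le2M\sqrt{Rpd}$.
- Under (C), $\Lambda\le M\sqrt p$ and $V_Q\le M\sqrt{pd}$.

In all three cases,
$$
\Lambda\le\min\{V_0,\Lambda\sqrt R\}\le M\sqrt{pd_*}. \tag{S8}
$$

*Step 4: bias.* Let $v=e_jw^\top\ne0$, and let $\phi$ be the function of Lemma 2.1 for the direction $v/|w|$. Since $(v-v\Pi)\Theta=0$, (S6) gives
$$
\mathbb E[\bar Y(W_v-S_v)]=-\int G\,\partial_v(\phi-P)=-\int G\,\partial_{v\Pi}(\phi-P).
$$
Split $v\Pi$ into components parallel and orthogonal to $v$. Both are supported on row $j$ and have norm at most $|\Pi w|$. Apply Lemma 2.1(ii) to each of the two integrals, and note that $Jm^{1-1/q}=Mm^\eta$:
$$
\big|\mathbb E[\bar Y(W_v-S_v)]\big|\le C_1Mm^\eta\min\{\|S_v\|_q,\ \Lambda_j|\Pi w|\},
$$
where $C_1$ depends only on $q$.

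Put $D^Q=\mathbb E[\bar YW^Q]-\bar A(I-Q)$. Take $w=(I-Q)e_k$ and sum squares over $j,k$. This yields
$$
\|D^0\|_F\le C_1Mm^\eta\min\{V_0,\Lambda\sqrt R\},\qquad \|D^Q\|_F\le C_1Mm^\eta\Lambda\,\delta(Q)
$$
for $Q$ of rank $R$. By (S8) and (4), for small $c_0$,
$$
\|D^0\|_F\le\lambda/32,\qquad\|D^Q\|_F\le\lambda\,\delta(Q)/32. \tag{S9}
$$

*Step 5: variance.* Lemma 2.1(i) gives
$$
\mathbb E W_v^2\le\|W_v\|_\infty^{2-q}\|W_v\|_q^q\le Cm^{1-2/q}\|S_v\|_q^2 .
$$
Since $|\bar Y|\le J$, Step 3 and (4) imply, for every rank-$R$ projector $Q$,
$$
\mathbb E\|\bar Y(W^0Q+W^Q)\|_F^2\le Cm^{2\eta-1}(V_0^2+V_Q^2)\le C\lambda^2n_*. \tag{S10}
$$

*Step 6: contraction.* Condition on the earlier batches and write $Q=Q_{\ell-1}$. Then
$$
\hat A_\ell=\bar A+D^0Q+D^Q+\Xi_\ell,
$$
where $\Xi_\ell$ is centered and, by (S10), $\mathbb E\|\Xi_\ell\|_F^2\le C\lambda^2n_*2^{-\ell}$.

Take $A'=\bar A+D^0Q\Pi$. Then $A'=A'\Pi$, and $\sigma_R(A')\ge\lambda/2$ by (S7) and (S9). Also,
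$$
\|\hat A_\ell-A'\|_F\le\|D^0Q(I-\Pi)\|_F+\|D^Q\|_F+\|\Xi_\ell\|_F\le\frac\lambda{16}\delta(Q)+\|\Xi_\ell\|_F .
$$
By (S5), the errors $\varepsilon_\ell=(\mathbb E\,\delta(Q_\ell)^2)^{1/2}$ satisfy
$$
\varepsilon_\ell\le\tfrac14\varepsilon_{\ell-1}+C\sqrt{n_*}\,2^{-\ell/2}.
$$
Since $\varepsilon_0\le\sqrt R\le\sqrt{n_*}$ and $2^L\ge n/2$, summing the geometric series gives $\varepsilon_L\le C\sqrt{n_*/n}$. ∎

## S4 Proof of Theorem 3.3

Let $\tau=c/n$ for a small constant $c$, and let $h(y)$ be $y/\tau$ clipped to $[-1,1]$. We compare two models, indexed by $\rho\in\{0,\frac12\tau^{1-1/q}\}$. Let $\zeta\in\mathbb R^2$ have density proportional to $e^{-\Phi}$, where
$$
\Phi(\zeta)=|\zeta_1|+|\zeta_2|+\rho\{\zeta_2h(\zeta_1)-\zeta_1h(\zeta_2)\}.
$$
Treating $X$ as a column vector, set
$$
T=\begin{pmatrix}1&-\rho\\\rho&1\end{pmatrix},\qquad X=T^\top\zeta,\qquad Y=2h(\zeta_1)+\epsilon,\qquad\epsilon\sim N(0,1).
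$$
Since $\zeta_1=(X_1-\rho X_2)/(1+\rho^2)$, the filter is proportional to $(1,-\rho)$.

The function $\Phi$ lies between $\frac12$ and $\frac32$ times $|\zeta_1|+|\zeta_2|$. The event $B=\{\min_i|\zeta_i|\le\tau\}$ therefore has probability $O(\tau)$. Outside $B$ we have $\nabla\Phi=Ts$, where $s=(\operatorname{sign}\zeta_1,\operatorname{sign}\zeta_2)^\top$. Hence, outside $B$,
$$
S(X)=T^{-1}\nabla\Phi=s,\qquad Y=2s_1+\epsilon .
$$
Both $\Phi$ and $B$ are invariant under a quarter turn, so $s$ is uniform on $\{\pm1\}^2$ given $B^c$. The two laws of $(Y,S(X))$ are thus within $O(\tau)$ in total variation.

On $B$ we have $|S|\le C(1+\rho|\zeta|/\tau)$. Consequently
$$
\mathbb E\big[|S|^q1_B\big]\le C\tau(1+\rho/\tau)^q\le C,\qquad \mathbb E\big[|S|1_B\big]\le C(\tau+\rho).
$$
The first bound verifies (A)–(C), and $\|Y\|_a\le C$. The second gives $A=2e_1+O(\tau+\rho)$, so Assumption 1 holds for small $c$.

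For small $c$, the two laws of the $n$ pairs are within $1/2$ in total variation. The two filters are at distance of order $n^{-(1-1/q)}$. The two-point argument completes the proof. ∎

## S5 Proof of Theorem 3.4

Let $r_k=\exp(-2^k)$. For $x\in\mathbb R^3$, let $\rho_k(x)$ be the distance from $(x_1,x_2)$ to the lattice $2^{-k}\mathbb Z^2$. Fix a nonzero smooth $u_0\ge0$ supported in $[0,1]^3$, and define
$$
u_k=\min\{1,(\rho_k/r_k-1)_+\},\qquad u=u_0\prod_{k\ge k_0}u_k .
$$
Within the cube, the set $\{u_k<1\}$ has volume $O(4^kr_k^2)$. So $u$ is nonzero on a set of positive measure if $k_0$ is large.

For $1\le q<2$, the norms $\|\nabla u_k\|_{L^q([0,1]^3)}\le C(4^kr_k^{2-q})^{1/q}$ are summable, which gives $u\in W^{1,q}$. Let $P\propto u^2$. Then $P$ is bounded and lies in $W^{1,1}$, and
$$
\mathbb E|S|^q\le C\int|\nabla u|^qu^{2-q}<\infty .
$$

Let $W$ be as in the theorem. The field $V=WP$ has compact support and lies in $L^2(\mathbb R^3)$. Taking sines and cosines for $f$ shows that its Fourier transform at each $\xi\ne0$ is a multiple of $\xi$. Hence $V$ is curl free, and $V=\nabla\varphi$ for some $\varphi\in H^1_{\rm loc}$.

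The exterior of the cube and the vertical tubes $\{\rho_k<r_k\}$, $k\ge k_0$, together form a connected open set on which $V=0$. We may therefore take $\varphi=0$ on this set.

Fix $k$, and use polar coordinates around a point of $2^{-k}\mathbb Z^2$ in a horizontal plane. For $r_k\le r\le2^{-k}$, the Cauchy–Schwarz inequality along almost every ray gives
$$
\varphi(r,\vartheta)^2\le\log(2^{-k}/r_k)\int_{r_k}^{2^{-k}}|\nabla\varphi(s,\vartheta)|^2s\,ds,
$$
and the logarithm is at most $2^k$. The discs of radius $2^{-k}$ around the lattice points cover the plane with bounded overlap. Integrating over these discs and over $x_3$,
$$
\int\varphi^2\le C\,4^{-k}2^k\int|V|^2 .
$$
Letting $k\to\infty$ gives $\varphi=0$. Hence $WP=0$ almost everywhere. ∎
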